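\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dir}{\rightsquigarrow}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\gm}{gm}

\title{Sharp Asymptotics of Multivariate Chebyshev Polynomials\\ on Generic Convex Bodies and on the Cross-Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-degree asymptotics, constant included, of the uniform distance from a monomial to the polynomials of lower degree on a convex body of any dimension. Restricting to an inscribed ellipse bounds this distance from below. We prove that the best such bound is asymptotically exact on every smooth semialgebraic convex body, in almost every system of linear coordinates. We prove the same on the cross-polytope in its standard coordinates, for all monomials with comparable exponents, and this gives an explicit asymptotic formula. In both cases the weights of the extremal signatures equidistribute on the extremal ellipses.
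\end{abstract}

\section{Introduction}

On an interval of length $4r$, the monic polynomial of degree $n$ with least uniform norm is a rescaled Chebyshev polynomial. Three facts describe its behavior for large $n$:
\begin{itemize}
\item its norm equals $2r^n$;
\item its alternation points are distributed in the limit according to the arcsine law;
\item if a positive continuous weight is inserted in the norm, the least norm is asymptotic to $2r^n$ times the geometric mean of the weight for that law \cite{Ber}.
\end{itemize}
All three come from the parametrization $c+r\zeta+r\zeta^{-1}$, $|\zeta|=1$, of the interval. We show that they persist in several variables, with the interval replaced by an ellipse inscribed in the domain.

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a convex body, i.e., a compact convex set with nonempty interior. For a vector $k\in\N^d$ of positive integers, put $n=|k|=k_1+\dots+k_d$, $m_k(x)=x_1^{k_1}\cdots x_d^{k_d}$, and
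$$
E(k,\Omega)=\min_{\deg q<n}\ \max_{x\in\Omega}|m_k(x)-q(x)|.
$$
For an optimal $q$, the difference $m_k-q$ is called a Chebyshev polynomial. Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu \cite{D} compute $E(k,\Omega)$ on semialgebraic domains with the Moment-SOS hierarchy. They tabulate it for $d=3$ and $n\le6$, including what appear to be the first values on the cross-polytope. They also conjecture that, for the euclidean ball, signatures are supported on the boundary. Their semidefinite programs grow with $n$, which leaves open the size of $E(k,\Omega)$ and the position of the signatures in high degree.

Our answers involve an optimization problem whose size does not depend on the degree:
\begin{equation}\label{M}
M(k,\Omega)=\max\big\{|m_k(z)|:\ z\in\C^d,\ c\in\R^d,\ c+z\zeta+\bar z\zeta^{-1}\in\Omega\ \text{ whenever }|\zeta|=1\big\}.
\end{equation}
One always has $E(k,\Omega)\ge2M(k,\Omega)$. Asymptotic equality can fail, since $E=2^dM$ on the hypercube. We prove the following.
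\begin{itemize}
\item \emph{Generic convex bodies} (Theorem \ref{ThmGen} and Corollary \ref{CorGen}). Let $\Omega$ be smooth and semialgebraic. For almost every invertible matrix $A$ and for every $k\in\N^d$,
$$
E(jk,A\Omega)=(2+o(1))\,M(k,A\Omega)^j\qquad\text{as }j\to\infty .
$$
Moreover, $E/M$ is close to $2$ for all but a vanishing proportion of the monomials of degree $n$, and Bernstein's weighted formula holds.
\item \emph{The cross-polytope} $C=\{x:\sum_j|x_j|\le1\}$ (Theorem \ref{ThmCross}). In every dimension, $E(k,C)\sim2M(k,C)$ when $n\to\infty$ with all $k_j$ comparable to $n$, and $M(k,C)$ is explicit. For $d=3$,
\begin{equation}\label{C3}
E(k,C)\sim\frac{2^{1-n}\,k_1^{k_1}k_2^{k_2}k_3^{k_3}}{\sqrt{(k_1+k_2)^{k_1+k_2}(k_1+k_3)^{k_1+k_3}(k_2+k_3)^{k_2+k_3}}}.
\end{equation}
\item \emph{Signatures} (Theorem \ref{ThmSig}). In both settings, the weights of every optimal signature equidistribute on the ellipses solving \eqref{M}. On the cross-polytope, the total weight carried by the boundary tends to zero.
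\end{itemize}

Section \ref{SecKno} contains the lower bound and reviews earlier work. Section \ref{SecCon} builds polynomials that attain the bound asymptotically, under a regularity condition on \eqref{M}. Section \ref{SecNew} verifies this condition in the two settings above, and Section \ref{SecConc} lists what remains open.

\section{Prior Knowledge}\label{SecKno}

We write $\T$ for the unit circle, $\|\cdot\|$ for the euclidean norm, and $\xi\cdot z=\sum_j\xi_jz_j$ for the bilinear product on $\C^d$. We also set $z^k=m_k(z)$ and $|z|^\theta=\prod_j|z_j|^{\theta_j}$. A \emph{direction} is a point of
$$
\Theta=\Big\{\theta\in(0,\infty)^d:\ \sum\nolimits_j\theta_j=1\Big\}.
$$
The notation $k\dir\theta$ means that $k$ runs through a sequence with $n\to\infty$ and $k/n\to\theta$. A \emph{weight} is a positive continuous function $w$ on $\Omega$, and
$$
E_w(k,\Omega)=\min_{\deg q<n}\ \max_\Omega\, w\,|m_k-q| .
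$$
Allowing $q$ to be complex does not change this value, as one sees by taking real parts.

\subsection{Signatures as measures}

By duality \cite[Section 2.1]{D}, $E(k,\Omega)$ is the maximum of $\int m_k\,d\mu$ over the signed measures $\mu$ on $\Omega$ that have total variation one and annihilate all polynomials of degree less than $n$. We call a maximizer an \emph{optimal measure}. A finitely supported optimal measure is the same as an extremal signature, associated with a Chebyshev polynomial, together with its weights. The probability measure $|\mu|$ records these weights.

\subsection{The lower bound from inscribed ellipses}

An \emph{inscribed ellipse} is a map $\gamma(\zeta)=c+z\zeta+\bar z\zeta^{-1}$ with $c\in\R^d$, $z\in\C^d$, and $\gamma(\T)\subseteq\Omega$. We call $z$ its \emph{leading vector}. If $z$ is a complex multiple of a real vector, then $\gamma(\T)$ is a segment. Otherwise $\gamma$ is injective on $\T$.

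The set $Z$ of all leading vectors is a compact convex neighborhood of $0$ in $\C^d$, invariant under multiplication by $\T$. Hence
$$
h(\xi)=\max_{z\in Z}\Re(\xi\cdot z)
$$
is a norm on $\C^d$. For $\theta\in\Theta$, let $M(\theta,\Omega)=\max_{z\in Z}|z|^\theta$. This is continuous in $\theta$, and $M(k,\Omega)=M(k/n,\Omega)^n$. The maximizers $z$, and the inscribed ellipses having them as leading vectors, are called \emph{$\theta$-extremal}. Their coordinates $z_j$ are nonzero.

Let $\rho_\gamma$ be the image under $\gamma$ of normalized arc length on $\T$. We put
$$
\gm(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log f(e^{it})\,dt\Big),\qquad G(w,\gamma)=\gm(w\circ\gamma).
$$
A \emph{multiplier} is a polynomial $g$ in $\zeta^{-1}$ with constant term $1$. The next two statements rest on classical univariate arguments, which we recall.

\begin{lem}\label{LemMul}
Let $f\ge0$ be continuous on $\T$ and let $\eps>0$.
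\begin{enumerate}
\item[(a)] If $f>0$, some multiplier $g$ without zeros in $|\zeta|\ge1$ satisfies $\big||g|f-\gm(f)\big|\le\eps$ on $\T$.
\item[(b)] If $X\subset\T$ is finite, some multiplier $g$ vanishing on $X$ satisfies $|g|f\le\gm(f)+\eps$ on $\T$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), approximate $\log f-\log\gm(f)$ uniformly by $\Re q$, where $q$ is a polynomial in $\zeta^{-1}$ without constant term. Take for $g$ a long Taylor polynomial of $e^{-q}$.

For (b), apply (a) to $f+\delta$, noting that $\gm(f+\delta)\to\gm(f)$ as $\delta\downarrow0$. For each $\omega\in X$, multiply the result by $1-\omega/\zeta$ and by a long Taylor polynomial of $(1-t\omega/\zeta)^{-1}$, where $t<1$ is close to $1$. This suffices because $|1-\omega/\zeta|/|1-t\omega/\zeta|\le2/(1+t)$ on $\T$.
\end{proof}

\begin{prop}\label{PropLow}
One has $E(k,\Omega)\ge2M(k,\Omega)$. For every weight $w$ and every direction $\theta$,
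$$
\liminf_{k\dir\theta}\frac{E_w(k,\Omega)}{M(k,\Omega)}\ge2\min_\gamma G(w,\gamma),
$$
where $\gamma$ runs over the $\theta$-extremal ellipses.
\end{prop}

\begin{proof}
Let $P=m_k-q$ with $q$ real of degree less than $n$. Let $\gamma_k$ be a $k/n$-extremal ellipse with leading vector $z$, and let $g$ be a multiplier of degree less than $n$ without zeros in $|\zeta|\ge1$. The trigonometric polynomials $P\circ\gamma_k$ and $2\Re(z^k\zeta^ng)$ differ by one of degree less than $n$. Since $\zeta^ng$ winds $n$ times around $0$, the second takes the values $\pm2M(k,\Omega)|g|$ alternately at $2n$ points. The difference cannot change sign $2n$ times, so
$$
|P\circ\gamma_k|\ge2M(k,\Omega)\,|g|\qquad\text{at some point of }\T.
$$
Taking $g=1$ gives the first claim. For the second, pass to a subsequence along which $\gamma_k$ converges, necessarily to a $\theta$-extremal ellipse $\gamma$. Then take $g$ from Lemma \ref{LemMul}(a) with $f=w\circ\gamma$.
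\end{proof}

\subsection{Known results}

\paragraph{Special domains.}
On the hypercube, $E=2^{d-n}=2^dM$ \cite{EZ}. On the disk \cite{G} and on the triangle \cite{NX}, the exact values are $2^{1-n}$ and $2^{1-2n}$, both equal to $2M$. For balls and simplices of higher dimension, results on particular families of monomials are found in \cite{X,MP,MY,D}. For the cross-polytope, we know only of the numerical values in \cite{D}.

\paragraph{General domains.}
The $n$th root of $E(k,\Omega)$ is governed by the Robin function of $\Omega$, by work of Bloom \cite{Blo} and of Bloom and Calvi \cite{BC}. For convex bodies, this function is described by inscribed ellipses, following Lundin \cite{Lun} and Burns, Levenberg, and Ma`u \cite{BLM}. The same ellipses underlie the Bernstein inequality of Sarantopoulos \cite{Sar}. Thus the exponential rate of $E(k,\Omega)$ is known, and the present contribution is to replace an unknown factor $e^{o(n)}$ by $2+o(1)$. In one variable, asymptotics of this precision are the subject of the Szeg\H{o}--Widom theory \cite{Wid}. Alpan, Bayraktar, and Levenberg \cite{ABL} began a multivariate theory, for a different monic class, with lower bounds and results on product sets.

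\paragraph{Borrowed ideas.}
The function $H_\sigma$ below is a real counterpart of the equation defining Lempert's left inverse of an extremal disc \cite{Lem}. It is related to the supporting simplices of Ma`u \cite{Mau}. Taking power sums of its roots imitates the construction of Faber polynomials. Multipliers go back to Bernstein and Szeg\H{o}, and they are used in \cite{MRW} to damp Faber polynomials at corners.

\section{Description of the Construction}\label{SecCon}

We first attach a bounded polynomial to each power $(\xi\cdot x)^n$ with $h(\xi)\le1$. We then write $m_k$ as a contour integral of such powers, along a contour on which only a few saddle points matter. The resulting polynomial concentrates near the extremal ellipses, with an amplitude that varies along them. The key fact is that this amplitude has geometric mean one, so that a multiplier can flatten it at no cost.

\subsection{Powers of linear forms}

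\begin{defn}
A \emph{certificate} is a finite family $\sigma=(\omega_s,\ell_s)_{s=1}^N$, where $\omega_s\in\T$ and the $\ell_s$ are real affine functions, nonnegative on $\Omega$, with $\sum_s\ell_s\equiv1$. Its \emph{functional} is $\xi=-2\sum_s\omega_s\nabla\ell_s\in\C^d$. We set
$$
H_\sigma(\zeta,x)=\sum_{s=1}^N\frac{\zeta+\omega_s}{\zeta-\omega_s}\,\ell_s(x).
$$
\end{defn}

For an inscribed ellipse $\gamma$ with leading vector $z$, one has
\begin{align}
\sum_s\ell_s(\gamma(\omega_s))&=1-\Re(\xi\cdot z),\label{Id1}\\
H_\sigma(\zeta,\gamma(\zeta))&=\sum_s\frac{\zeta+\omega_s}{\zeta-\omega_s}\,\ell_s(\gamma(\omega_s))-i\Im(\xi\cdot z).\label{Id2}
\end{align}
The first identity is immediate. For the second, use $\sum_s\nabla\ell_s=0$ and sum over $s$ the equality
$$
\frac{\zeta+\omega_s}{\zeta-\omega_s}\big[\ell_s(\gamma(\zeta))-\ell_s(\gamma(\omega_s))\big]=\nabla\ell_s\cdot\big[z(\zeta+\omega_s)-\bar z(\zeta^{-1}+\bar\omega_s)\big].
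$$

\begin{lem}\label{LemCer}
The functional of a certificate satisfies $h(\xi)\le1$. Conversely, every $\xi$ with $h(\xi)\le1$ is the functional of a certificate with $N=3d+1$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{Id1}. For the second, translate $\Omega$ so that $0$ is an interior point, and let $\Omega^\circ$ be the polar body. Let $\mathcal K\subset\R^d\times\C^d$ be the convex hull of the points $(y,2\omega y)$ with $y\in\Omega^\circ$ and $\omega\in\T$. It is compact and contains $0$.

For the pairing $\langle(c,z),(y,\eta)\rangle=c\cdot y+\Re(z\cdot\eta)$, the polar of $\mathcal K$ is the set of pairs $(c,z)$ defining inscribed ellipses. Hence $h(\xi)\le1$ implies $(0,\xi)\in\mathcal K$, by the bipolar theorem. Carath\'eodory's theorem writes $(0,\xi)$ as a convex combination $\sum_{s=1}^{3d+1}t_s(y_s,2\omega_sy_s)$. Take $\ell_s(x)=t_s(1-y_s\cdot x)$.
\end{proof}

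The product $H_\sigma(\zeta,x)\prod_s(\zeta-\omega_s)$ is a monic polynomial of degree $N$ in $\zeta$, with coefficients affine in $x$. Let $\zeta_1(x),\dots,\zeta_N(x)$ be its roots, which we call the \emph{roots of $\sigma$ at $x$}. For a multiplier $g$ and $n>\deg g$, define
$$
F_{n,\sigma}(x)=\sum_{r=1}^N\zeta_r(x)^n\,g(\zeta_r(x)).
$$

\begin{lem}\label{LemFab}
The difference $F_{n,\sigma}(x)-(\xi\cdot x)^n$ is a polynomial of degree less than $n$. For $x\in\Omega$, all roots lie on $\T$, so that $|F_{n,\sigma}(x)|\le N\max_\T|g|$. The roots different from the $\omega_s$ are then simple.
\end{lem}

\begin{proof}
The elementary symmetric functions $e_1,\dots,e_N$ of the roots are affine in $x$. Expanding at $\zeta=\infty$ gives
$$
e_1=\sum_s\omega_s-2\sum_s\omega_s\ell_s(x)=\xi\cdot x+\text{constant}.
$$
By Newton's identities, the power sum of order $l\ge1$ is $e_1^l$ plus a combination of products of fewer than $l$ of the $e_j$. This proves the first claim.

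For $x\in\Omega$, the real part $\Re H_\sigma=(|\zeta|^2-1)\sum_s\ell_s(x)|\zeta-\omega_s|^{-2}$ does not vanish off $\T$. On $\T\setminus\{\omega_1,\dots,\omega_N\}$, one has
\begin{equation}\label{Der}
\zeta\,\partial_\zeta H_\sigma(\zeta,x)=\sum_s\frac{2\ell_s(x)}{|\zeta-\omega_s|^2}>0 .
\end{equation}
These two facts give the remaining claims.
\end{proof}

\subsection{Regular directions}

If $z$ is $\theta$-extremal, first-order optimality on the convex set $Z$ shows that $\xi=(\theta_j/z_j)_j$ satisfies $h(\xi)=\xi\cdot z=1$. We ask that this optimality condition remain smoothly solvable when $\theta$ moves in the complex hyperplane
$$
\Pi=\Big\{p\in\C^d:\ \sum\nolimits_jp_j=1\Big\}.
$$

\begin{defn}\label{DefReg}
A direction $\theta$ is \emph{regular} for $\Omega$ if the following hold.
\begin{enumerate}
\item[(i)] Up to factors in $\T$, there are finitely many $\theta$-extremal vectors.
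\item[(ii)] Each of them is the value at $p=\theta$ of a smooth map $p\mapsto z(p)\in Z$, defined near $\theta$ in $\Pi$, for which there is a smooth family of certificates $\sigma(p)=(\omega_s(p),\ell_{s,p})_{s=1}^N$ whose functionals satisfy
$$
\xi_j(p)\,z_j(p)=p_j,\qquad j=1,\dots,d.
$$
\end{enumerate}
\end{defn}

\begin{thm}\label{ThmMain}
Let $\theta$ be regular for the convex body $\Omega$. Then
$$
E(k,\Omega)=(2+o(1))\,M(k,\Omega)\qquad\text{as }k\dir\theta .
$$
More generally, for every weight $w$,
\begin{equation}\label{Up}
\limsup_{k\dir\theta}\frac{E_w(k,\Omega)}{M(k,\Omega)}\le2\max_\gamma G(w,\gamma),
\end{equation}
where $\gamma$ runs over the $\theta$-extremal ellipses.
\end{thm}

In view of Proposition \ref{PropLow}, only \eqref{Up} requires a proof. It occupies the rest of this section.

\subsection{Local analysis at an extremal ellipse}\label{SubLoc}

Fix a $\theta$-extremal ellipse $\gamma$, and maps as in Definition \ref{DefReg} such that $z(\theta)$ is its leading vector. Write $p=\vt+i\beta$, where $\vt\in\Theta$ and $\beta$ lies in
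$$
V=\Big\{\beta\in\R^d:\ \sum\nolimits_j\beta_j=0\Big\}.
$$
Derivatives and integrals in $\beta$ refer to a fixed orthonormal basis of $V$. For a symmetric matrix $B$, we write $B[b]=b^\top Bb$. We abbreviate $H_{\sigma(p)}$ as $H_p$.

Multiplying all $\omega_s(p)$ by a unimodular number, and $z(p)$ by its conjugate, preserves the equations of Definition \ref{DefReg}. We use this freedom to arrange that $\xi(\vt+i\beta)\cdot z(\vt)>0$, which changes nothing at $\beta=0$. Define
$$
u_j(\vt,\beta)=\log\frac{\xi_j(\vt+i\beta)}{\xi_j(\vt)},\qquad
\psi=\sum_j\vt_ju_j,\qquad
J=\det D_\beta(u_j-u_d)_{j<d},
$$
with $u_j(\vt,0)=0$, and let $B_0=D_\beta^2\psi(\theta,0)$.

For $p=\theta+i\beta$, put $\lambda_s(\beta)=\ell_{s,p}(\gamma(\omega_s(p)))\ge0$. By \eqref{Id1} and the normalization,
\begin{equation}\label{Lam}
\sum_s\lambda_s(\beta)=1-\xi(p)\cdot z(\theta)=\sum_j\theta_j(1-e^{u_j}).
\end{equation}
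So each $\lambda_s$ attains its minimum $0$ at $\beta=0$, and its Hessian $L_s$ there is positive semidefinite. We set
$$
B(\zeta)=B_0+\sum_s\frac{\zeta+\omega_s(\theta)}{\zeta-\omega_s(\theta)}\,L_s,\qquad
a(\zeta)=\Big|\frac{\det B(\infty)}{\det B(\zeta)}\Big|^{1/2}.
$$
For $\zeta$ different from the $\omega_s(\theta)$, identity \eqref{Id2} becomes
\begin{equation}\label{Hg}
H_{\theta+i\beta}(\zeta,\gamma(\zeta))=\tfrac12\big(B(\zeta)-B_0\big)[\beta]+O(\|\beta\|^3).
\end{equation}

\begin{lem}\label{LemLoc}
The following statements hold.
\begin{enumerate}
\item[(a)] One has $\nabla_\beta\psi(\vt,0)=0$, and $\Re B_0$ is positive definite. Hence, for some $c_0>0$,
\begin{equation}\label{Gau}
\Re\psi(\vt,\beta)\ge c_0\|\beta\|^2\qquad\text{near }(\theta,0).
\end{equation}
\item[(b)] The map $\beta\mapsto\big(\arg(\xi_j/\xi_d)(\theta+i\beta)\big)_{j<d}$ has an invertible derivative at $0$.
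\item[(c)] One has $|\det B(\infty)|=\theta_1\cdots\theta_d\,|J(\theta,0)|^2\ne0$. The function $a$ extends continuously to $\T$, and $\gm(a)=1$.
\item[(d)] There is a finite set $X\subset\T$, containing the $\omega_s(\theta)$, with the following property. For $\zeta\in\T\setminus X$, the only solution $x$ of the system
$$
H_p(\zeta,x)=0,\qquad\nabla_\beta H_p(\zeta,x)=0\qquad(p=\theta)
$$
is $x=\gamma(\zeta)$. In particular, $\gamma$ is the only inscribed ellipse with leading vector $z(\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The real function $\xi(\vt+i\beta)\cdot z(\vt)=\sum_j\vt_je^{u_j}$ is at most $1$, by Lemma \ref{LemCer}, and equals $1$ at $\beta=0$. Its gradient there is $\nabla_\beta\psi(\vt,0)$, which therefore vanishes. For $p=\theta+i\beta$, the equations $\xi_j=p_j/z_j$ and the extremality of $z(\theta)$ give
$$
\Re\psi(\theta,\beta)=\sum_j\theta_j\log\frac{|p_j|}{\theta_j}+\log\frac{|z(\theta)|^\theta}{|z(p)|^\theta}
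\ge\frac12\sum_j\theta_j\log\Big(1+\frac{\beta_j^2}{\theta_j^2}\Big).
$$
Thus $\Re B_0$ is positive definite, and \eqref{Gau} follows from Taylor's formula.

(b) For fixed $p$, the function $p'\mapsto\Re(\xi(p')\cdot z(p))$ is maximal at $p'=p$. Differentiating in a direction $b\in V$ gives $\Re\sum_jp_j\partial_bu_j=0$, that is,
$$
\partial_b\Re\psi=\sum_j\beta_j\,\partial_b\Im u_j .
$$
Differentiating once more at $(\theta,0)$ gives $\Re B_0[b]=\sum_jb_j\,\partial_b\Im u_j$. If $b$ is in the kernel of the derivative in (b), then $\partial_b\Im u_j$ does not depend on $j$. The last sum is then zero, so $b=0$ by (a).

(c) Let $U=D_\beta u(\theta,0)$, a $d\times(d-1)$ matrix. By (a), $\theta^\top U=0$. By \eqref{Lam}, the matrix $B(\infty)=B_0+\sum_sL_s$ is the Hessian of $\sum_j\theta_j(u_j+1-e^{u_j})$, so it equals $-U^\top\mathrm{diag}(\theta)U$. Let $W$ be the square matrix obtained by appending a column of ones to $U$. Then
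$$
\det W=J(\theta,0),\qquad W^\top\mathrm{diag}(\theta)\,W=\begin{pmatrix}-B(\infty)&0\\0&1\end{pmatrix},
$$
which gives the determinant formula.

For $1\le|\zeta|\le\infty$, away from the poles, $\Re B(\zeta)-\Re B_0$ is positive semidefinite. Since $B(\zeta)$ is symmetric, it is invertible there with a uniformly bounded inverse. The rational function $1/\det B$ thus has no pole in $1\le|\zeta|\le\infty$, and it has no zero in $1<|\zeta|\le\infty$. So $a$ is continuous on $\T$, and Jensen's formula gives $\gm(a)=1$.

(d) The system consists of $d$ affine equations in $x$, and $x=\gamma(\zeta)$ solves it by \eqref{Hg}. Since $\nabla_xH_p=-\xi(p)\zeta^{-1}+O(\zeta^{-2})$, its determinant is a rational function of $\zeta$ of the form
$$
\pm\,\xi_1(\theta)\cdots\xi_d(\theta)\,(\det W)\,\zeta^{-d}+O(\zeta^{-d-1}).
$$
It is not identically zero, by (c). Let $X$ consist of its zeros on $\T$ and of the $\omega_s(\theta)$.
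\end{proof}

\subsection{The contour}

Choose $\theta$-extremal ellipses $\gamma_1,\dots,\gamma_K$ whose leading vectors represent the distinct classes in Definition \ref{DefReg}(i). An index $\nu$ marks the objects of Subsection \ref{SubLoc} attached to $\gamma_\nu$. From now on, $\vt=k/n$ and
$$
\kappa_n=\Big(\frac n{2\pi}\Big)^{(d-1)/2}(\theta_1\cdots\theta_d)^{1/2}.
$$

\begin{prop}\label{PropCon}
As $k\dir\theta$, one can write
\begin{equation}\label{Dec}
m_k(x)=\sum_{\nu=1}^Kc_{k,\nu}\,\kappa_n\int_{O_{k,\nu}}\big(\xi^\nu(\vt+i\beta)\cdot x\big)^n\,e^{-n\psi^\nu(\vt,\beta)}J^\nu(\vt,\beta)\,d\beta+R_k(x),
\end{equation}
where:
\begin{itemize}
\item $|c_{k,\nu}|\le(1+o(1))M(k,\Omega)$;
\item $O_{k,\nu}$ contains a fixed neighborhood of $0$, and on $O_{k,\nu}$ the bound \eqref{Gau} holds and $J^\nu$ is uniformly bounded;
\item the uniform distance on $\Omega$ from $R_k$ to the polynomials of degree less than $n$ is $o(M(k,\Omega))$.
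\end{itemize}
\end{prop}

\begin{proof}
Let $\mathcal T=(\R/2\pi\mathbb Z)^{d-1}$. For $\phi\in\mathcal T$ and $r\in(0,\infty)^d$, write $re^{i\phi}=(r_je^{i\phi_j})_j$, with $\phi_d=0$. For any smooth map $\phi\mapsto r(\phi)$ and $\xi=r(\phi)e^{i\phi}$, we have
\begin{equation}\label{Cau}
m_k(x)=\frac{k_1!\cdots k_d!}{n!\,(2\pi i)^{d-1}}\int_{\mathcal T}\frac{(\xi\cdot x)^n}{\xi^k}\bigwedge_{j<d}d\log\frac{\xi_j}{\xi_d}.
\end{equation}
For constant $r$, this follows from the multinomial theorem. The integrand is a closed form in the variables $\xi_j/\xi_d$, so the integral does not depend on $r$. We shall choose $r$ so as to control
$$
\Phi_\vt(\xi)=\frac{h(\xi)}{|\xi|^\vt}\qquad\text{in terms of}\qquad\Phi^*_\vt=\frac{M(\vt,\Omega)}{|\vt|^\vt}.
$$

\emph{Step 1: phases away from the saddle points.} Let $\phi^\nu=(\arg(\xi^\nu_j/\xi^\nu_d)(\theta))_{j<d}$. These points of $\mathcal T$ are distinct. Indeed, two $\theta$-extremal vectors whose coordinates have the same arguments are equal, by convexity of $Z$ and strict concavity of the logarithm.

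We claim that every other $\phi$ admits an $r$ with $\Phi_\theta(re^{i\phi})<\Phi_\theta^*$. The set $Y=\{(\Re(e^{i\phi_j}z_j))_j:z\in Z\}$ is a compact convex neighborhood of $0$ in $\R^d$. Let $y$ maximize $|y|^\theta$ over its points with positive coordinates, let $z\in Z$ correspond to $y$, and put $r_j=\theta_j/y_j$. First-order optimality gives $h(re^{i\phi})=\max_{y'\in Y}r\cdot y'=1$. Therefore
$$
\Phi_\theta(re^{i\phi})=\frac{|y|^\theta}{|\theta|^\theta}\le\frac{|z|^\theta}{|\theta|^\theta}\le\Phi_\theta^*.
$$
Equality requires that $z$ be $\theta$-extremal with all $e^{i\phi_j}z_j>0$, and then $\phi$ is one of the $\phi^\nu$. This proves the claim.

\emph{Step 2: phases near a saddle point.} By Lemma \ref{LemLoc}(b), for $(\vt,\phi)$ near $(\theta,\phi^\nu)$ there is a unique small $\beta$, smooth in $(\vt,\phi)$, such that $\xi^\nu(\vt+i\beta)$ is a unimodular multiple of a vector $r^\nu(\vt,\phi)e^{i\phi}$. Since $h(\xi^\nu)=1$, we get
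$$
\Phi_\theta\big(r^\nu(\theta,\phi)e^{i\phi}\big)=\Phi_\theta^*\,e^{-\Re\psi^\nu(\theta,\beta)},
$$
and this is less than $\Phi_\theta^*$ for $\phi\ne\phi^\nu$.

\emph{Step 3: gluing.} For fixed $\phi$, the set $\{r:h(re^{i\phi})<\Phi_\theta^*\,|r|^\theta\}$ is convex, because $h$ is convex and $r\mapsto|r|^\theta$ is concave. Cover $\mathcal T$ by disjoint neighborhoods of the $\phi^\nu$ on which Step 2 applies, and by finitely many open sets, with closures avoiding the $\phi^\nu$, on each of which one constant $r$ from Step 1 works. Combine these choices by a partition of unity independent of $\vt$.

We obtain a smooth map $r(\vt,\phi)$ that equals $r^\nu$ for $\phi$ in a small open ball $\mathcal U_\nu$ centered at $\phi^\nu$. Outside these balls, $\Phi_\theta(r(\theta,\phi)e^{i\phi})<\Phi^*_\theta$. By compactness, there is $\delta>0$ such that
\begin{equation}\label{Far}
\Phi_\vt\big(r(\vt,\phi)e^{i\phi}\big)\le(1-\delta)\,\Phi_\vt^*\qquad\text{for }\phi\notin\textstyle\bigcup_\nu\mathcal U_\nu\text{ and }\vt\text{ near }\theta .
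\end{equation}

\emph{Step 4: splitting the integral.} Use this map in \eqref{Cau}. Stirling's formula gives
\begin{equation}\label{Sti}
\frac{k_1!\cdots k_d!}{n!\,(2\pi)^{d-1}\,\vt^k}=(1+o(1))\,\kappa_n .
\end{equation}
On $\mathcal U_\nu$, change variables from $\phi$ to $\beta$. The integrand of \eqref{Cau} is unchanged when $\xi$ is multiplied by a scalar, and
$$
\xi^\nu(\vt+i\beta)^{-k}=z^\nu(\vt)^k\,\vt^{-k}\,e^{-n\psi^\nu(\vt,\beta)}.
$$
This gives the $\nu$th term of \eqref{Dec}, with $|c_{k,\nu}|=(1+o(1))|z^\nu(\vt)^k|$, and $|z^\nu(\vt)^k|\le M(k,\Omega)$ because $z^\nu(\vt)\in Z$.

Let $R_k$ be the rest of the integral. The distance to the polynomials of degree less than $n$ is a seminorm. By Lemmas \ref{LemCer} and \ref{LemFab} with $g=1$, its value at $(\xi\cdot x)^n$ is at most $(3d+1)h(\xi)^n$. By \eqref{Far} and \eqref{Sti}, its value at $R_k$ is therefore $O(\kappa_n(1-\delta)^n)\,M(k,\Omega)$.
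\end{proof}

\subsection{The size of the main terms}

Fix $\nu$ and drop it from the notation. Given a multiplier $g$, define
$$
Q_k(x)=\kappa_n\int_{O_k}F_{n,\sigma(\vt+i\beta)}(x)\,e^{-n\psi(\vt,\beta)}J(\vt,\beta)\,d\beta .
$$
By Lemma \ref{LemFab}, $c_{k,\nu}Q_k$ differs from the $\nu$th term of \eqref{Dec} by a polynomial of degree less than $n$.

\begin{prop}\label{PropSize}
Assume that $g$ vanishes on the set $X$ of Lemma \ref{LemLoc}(d). If $k\dir\theta$ and $x_k\to x$ in $\Omega$, then
$$
\limsup|Q_k(x_k)|\le\sum_{\zeta\in\T:\ \gamma(\zeta)=x}|g(\zeta)|\,a(\zeta).
$$
\end{prop}

\begin{proof}
Substitute $\beta=b/\sqrt n$. By \eqref{Gau} and Lemma \ref{LemFab}, the integrand is dominated by a constant times $e^{-c_0\|b\|^2}$. For fixed $b$, we have $n\psi(\vt,b/\sqrt n)\to\frac12B_0[b]$, and the roots of $\sigma(\vt+ib/\sqrt n)$ at $x_k$ converge to the roots of $\sigma(\theta)$ at $x$. The roots whose limits lie in $X$ contribute $o(1)$ to $F_{n,\sigma}(x_k)$, since they are unimodular and $g$ vanishes on $X$.

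Let $\zeta_*\notin X$ be a root of $\sigma(\theta)$ at $x$. It is simple. For real $t$ and real $x'$, the number $H_p(e^{it},x')$ is purely imaginary, and its $t$-derivative is nonzero at the point under consideration, by \eqref{Der}. So the root near $\zeta_*$ has the form $e^{it(\vt,\beta,x')}$, where $t$ is a smooth real function near $(\theta,0,x)$. For fixed $b$, Taylor's formula gives
$$
n\,t(\vt,b/\sqrt n,x_k)=n\,t(\vt,0,x_k)+y_k\cdot b+\tfrac12T[b]+o(1),
$$
where $y_k=\sqrt n\,\nabla_\beta t(\vt,0,x_k)$ and $T=D^2_\beta t(\theta,0,x)$ are real.

By dominated convergence and Lemma \ref{LemLoc}(c), $Q_k(x_k)$ is $o(1)$ plus one term for each such $\zeta_*$, of modulus
$$
|g(\zeta_*)|\,\frac{|\det B(\infty)|^{1/2}}{(2\pi)^{(d-1)/2}}\,\Big|\int_Ve^{-\frac12(B_0-iT)[b]+iy_k\cdot b}\,db\Big|.
$$
Evaluating the Gaussian integral, we find that this modulus equals
\begin{equation}\label{Term}
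|g(\zeta_*)|\,\Big|\frac{\det B(\infty)}{\det(B_0-iT)}\Big|^{1/2}\exp\Big(-\tfrac12\Re\,(B_0-iT)^{-1}[y_k]\Big).
\end{equation}
The symmetric matrix $B_0-iT$ has positive definite real part, and hence so does its inverse. The exponential in \eqref{Term} is therefore at most $1$, and it tends to $0$ unless $\nabla_\beta t(\theta,0,x)=0$.

Suppose that $\nabla_\beta t(\theta,0,x)=0$. Differentiating the equation $H_{\theta+i\beta}(e^{it(\theta,\beta,x)},x)=0$ at $\beta=0$ shows that $x$ solves the system of Lemma \ref{LemLoc}(d). Hence $x=\gamma(\zeta_*)$. Differentiating twice and using \eqref{Hg}, we get
\begin{equation}\label{Sec}
B(\zeta_*)-B_0+i\,\zeta_*\partial_\zeta H_\theta(\zeta_*,x)\,T=0 .
\end{equation}
Now $\ell_{s,\theta}\circ\gamma$ is a nonnegative trigonometric polynomial of degree at most one that vanishes at $\omega_s(\theta)$. Its mean is $\ell_{s,\theta}(c)$, where $c$ is the center of $\gamma$. It therefore equals $\frac12\ell_{s,\theta}(c)\,|\zeta-\omega_s(\theta)|^2$. By \eqref{Der},
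$$
\zeta_*\partial_\zeta H_\theta(\zeta_*,x)=\sum_s\ell_{s,\theta}(c)=1 .
$$
So \eqref{Sec} reads $B_0-iT=B(\zeta_*)$, and \eqref{Term} is at most $|g(\zeta_*)|\,a(\zeta_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Let $\mathcal S$ be the union of those intersections $\gamma_\nu(\T)\cap\gamma_{\nu'}(\T)$ that are finite. We claim that, for $x\notin\mathcal S$, at most two pairs $(\nu,\zeta)$ satisfy $\gamma_\nu(\zeta)=x$.

Indeed, suppose that two of the ellipses, with leading vectors $z$ and $z'$, have an infinite intersection. If they are not segments, their images coincide and $z'\in\T z\cup\T\bar z$. Otherwise they are collinear segments, and $|z'|^\theta=|z|^\theta$ forces $z'\in\T z$. Thus $x$ lies either on at most two injective curves $\gamma_\nu$, or on a single segment, which covers it at most twice. This proves the claim.

Fix $\eps>0$. Since $\gm(a_\nu)=1$, Lemma \ref{LemMul}(b) provides a multiplier $g_\nu$ that vanishes on the finite set $X_\nu\cup\{\zeta\in\T:\gamma_\nu(\zeta)\in\mathcal S\}$ and satisfies
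$$
|g_\nu|\,a_\nu\,(w\circ\gamma_\nu)\le G(w,\gamma_\nu)+\eps\qquad\text{on }\T .
$$
Let $Q_k^\nu$ be the corresponding polynomials, and let $x_k$ maximize $w\sum_\nu|Q_k^\nu|$ on $\Omega$. Proposition \ref{PropCon} yields
$$
\frac{E_w(k,\Omega)}{M(k,\Omega)}\le(1+o(1))\,w(x_k)\sum_\nu|Q_k^\nu(x_k)|+o(1).
$$
Every subsequence has a further subsequence along which $x_k$ converges to some $x$. Along it, Proposition \ref{PropSize} bounds the upper limit of the right-hand side by $0$ if $x\in\mathcal S$, and by $2(\max_\nu G(w,\gamma_\nu)+\eps)$ otherwise. Since $\eps$ is arbitrary, \eqref{Up} follows.
\end{proof}

\section{New Asymptotic Results}\label{SecNew}

\subsection{Generic convex bodies}

A convex body is \emph{smooth} if it has exactly one supporting hyperplane at each boundary point. No strict convexity or curvature is required. Approximating $m_k$ on $A\Omega$ is the same as approximating $\prod_j(Ax)_j^{k_j}$ on $\Omega$, so the next theorem can also be read as a statement about products of powers of generic linear forms on a fixed body.

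\begin{thm}\label{ThmGen}
Let $\Omega$ be a semialgebraic convex body and let $\theta\in\Theta$. For almost every $A\in GL_d(\R)$, one of the following holds.
\begin{enumerate}
\item[(i)] Some $\theta$-extremal ellipse of $A\Omega$ is a segment.
\item[(ii)] The direction $\theta$ is regular for $A\Omega$, the $\theta$-extremal ellipse $\gamma$ is unique up to rotations and reflections of $\T$, and every weight $w$ on $A\Omega$ satisfies
$$
E_w(k,A\Omega)=(2+o(1))\,G(w,\gamma)\,M(k,A\Omega)\qquad\text{as }k\dir\theta .
$$
\end{enumerate}
If $\Omega$ is smooth, then (i) never occurs.
\end{thm}

We use the following standard facts \cite{BCR,vdD}. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and it has measure zero if it has empty interior. Injective semialgebraic maps preserve dimension. Semialgebraic surjections have semialgebraic right inverses. The domain of a semialgebraic map is a finite disjoint union of smooth semialgebraic manifolds on each of which the map is smooth.

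We also use parametric transversality \cite[Chapter 2]{GP}: if $\theta$ is a regular value of a smooth map $(y,A)\mapsto\pi_A(y)$, then it is a regular value of $\pi_A$ for almost every $A$.

\begin{proof}
\emph{Step 1: critical pairs.} With $Z$ and $h$ referring to $\Omega$, consider the semialgebraic set
$$
\mathcal L=\{(z,\xi):\ z\in Z,\ h(\xi)\le1,\ \xi\cdot z=1\}.
$$
For $(z,\xi)\in\mathcal L$, the vector $\bar\xi$ is an outer normal to $Z$ at $z$. Hence $(z,\xi)\mapsto z+\bar\xi/\|\xi\|$ maps $\mathcal L$ injectively into the set of points at distance $1$ from $Z$, and $\dim\mathcal L\le2d-1$. The group $\T$ acts freely on $\mathcal L$ by $(z,\xi)\mapsto(\omega z,\bar\omega\xi)$. The subset $\mathcal L'$ on which the first nonzero coordinate of $z$ is positive meets each orbit exactly once, so $\dim\mathcal L'\le2d-2$.

By Lemma \ref{LemCer}, we can select semialgebraically, for each point of $\mathcal L'$, a certificate with functional $\xi$. Split $\mathcal L'$ into finitely many smooth manifolds on which this selection is smooth.

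The leading vectors for $A\Omega$ are the $Az$ with $z\in Z$. A certificate $(\omega_s,\ell_s)$ for $\Omega$ with functional $\xi$ gives the certificate $(\omega_s,\ell_s\circ A^{-1})$ for $A\Omega$, with functional $A^{-\top}\xi$. Put
$$
\pi_A(z,\xi)=\big((Az)_j\,(A^{-\top}\xi)_j\big)_j\in\Pi ,
$$
and call $(z,\xi)\in\mathcal L'$ \emph{critical} for $A$ if $\pi_A(z,\xi)=\theta$. By first-order optimality, every $\theta$-extremal vector of $A\Omega$ is, up to a factor in $\T$, of the form $y=Az$ for a critical pair. We distinguish three types of vectors $y$ with nonzero coordinates:
\begin{itemize}
\item \emph{real}, if all ratios $y_l/y_j$ are real, which is the case of segments;
\item \emph{rectangular}, if $y$ is not real but all $(y_l/y_j)^2$ are real;
\item \emph{oblique}, otherwise.
\end{itemize}

\emph{Step 2: oblique vectors.} Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and let $I_{jl}=\mathbf e_j\mathbf e_l^\top$. At a critical pair, for $j\ne l$, the derivatives of $\pi_A$ along the curves $e^{tI_{jl}}A$ and $e^{tI_{lj}}A$ are
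$$
\theta_j\frac{y_l}{y_j}(\mathbf e_j-\mathbf e_l)\qquad\text{and}\qquad-\theta_l\frac{y_j}{y_l}(\mathbf e_j-\mathbf e_l).
$$
If $(y_l/y_j)^2$ is not real, their real span is $\C(\mathbf e_j-\mathbf e_l)$. For oblique $y$, the pairs $\{j,l\}$ with this property form a complete multipartite graph with at least two parts. This graph is connected, so the derivatives span the tangent space of $\Pi$.

Obliqueness is an open condition, so parametric transversality applies. For almost every $A$, the restriction of $\pi_A$ to each of our manifolds is a submersion at each oblique critical pair. Since $\Pi$ has real dimension $2d-2$, this restriction is a local diffeomorphism there. Its local inverse, together with the selected certificates, provides the maps required in Definition \ref{DefReg}(ii).

\emph{Step 3: rectangular vectors are extremal only for a null set of $A$.} Consider first the case $d=2$, $\theta=(\frac12,\frac12)$. Fix $z^*\in Z$ maximizing $|\Im(z_1\bar z_2)|$, a quantity that $A$ multiplies by $|\det A|$, and put $y^*=Az^*$. If $y$ is extremal and rectangular, then
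$$
|y_1y_2|=|\Im(y_1\bar y_2)|\le|\Im(y_1^*\bar y_2^*)|\le|y_1^*y_2^*|\le|y_1y_2|.
$$
Hence $\Re(y_1^*\bar y_2^*)=0$, which is a nontrivial polynomial equation in $A$.

In all other cases, suppose that rectangular critical pairs exist for a set of $A$ of positive measure. Then, on some open set of matrices, there is a smooth map $A\mapsto(z,\xi)$ of critical pairs and a fixed partition of $\{1,\dots,d\}$ into two nonempty classes, such that $y_l/y_j$ is real within a class and imaginary across the classes.

Put $f(A)=\sum_j\theta_j\log|y_j|$, and let $\partial_Yf$ be the derivative of $f$ along $e^{tY}A$. We have $\Re(\xi\cdot dz)=0$, because $z$ maximizes $z'\mapsto\Re(\xi\cdot z')$ on $Z$. So the variation of $z$ does not contribute to the derivative of $f$, and
\begin{equation}\label{Env}
\partial_{I_{jl}}f=\theta_j\Re(y_l/y_j)\qquad\text{for all }j,l.
\end{equation}
The matrices $Y$ with $\partial_Yf\equiv0$ form a Lie algebra, which contains $I_{jl}$ whenever $j$ and $l$ lie in different classes.

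If $d=2$, this algebra contains $[I_{12},I_{21}]=I_{11}-I_{22}$. Then \eqref{Env} gives $\theta_1=\theta_2$, the case already treated. If $d\ge3$, take $j\ne j'$ in one class and $l$ in the other. The algebra contains $[I_{jl},I_{lj'}]=I_{jj'}$, which contradicts \eqref{Env} since $y_{j'}/y_j$ is real and nonzero.

\emph{Step 4: uniqueness.} The function $A\mapsto\log M(\theta,A\Omega)=\max_{z\in Z}\sum_j\theta_j\log|(Az)_j|$ is locally Lipschitz, because the coordinates of extremal vectors stay locally away from zero. It is thus differentiable almost everywhere. At a point of differentiability, its gradient equals the gradient in $A$ of $\sum_j\theta_j\log|(Az)_j|$ for every maximizer $z$. So the numbers $\Re(y_l/y_j)$ are the same for all extremal vectors $y$.

Discard the null sets met so far and assume that (i) fails. All extremal vectors are then oblique. The pairs with $\Re(y_l/y_j)\ne0$ form a connected graph, since otherwise $y$ would be rectangular. For such a pair,
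$$
|y_l/y_j|^2=\Re(y_l/y_j)\big/\Re(y_j/y_l).
$$
Together with $|y|^\theta=M(\theta,A\Omega)$, this determines all $|y_j|$, and hence the Gram matrix $(\Re(y_l\bar y_j))$ of the planar vectors $y_1,\dots,y_d$. So the extremal vectors form the set $\T y\cup\T\bar y$.

By Step 2, $\theta$ is regular. By Lemma \ref{LemLoc}(d), the extremal ellipse is unique up to rotations and reflections of $\T$. The formula in (ii) now follows from Proposition \ref{PropLow} and Theorem \ref{ThmMain}.

\emph{Step 5: smooth bodies have no extremal segment.} Since $A\Omega$ is smooth when $\Omega$ is, we may take $A=I$. Suppose that the segment $[c-2z,c+2z]$, with $z$ real, is $\theta$-extremal, and let $\xi=(\theta_j/z_j)_j$. For $x,x'\in\Omega$, we have $(x-x')/4\in Z$, so $\xi\cdot(x-x')\le4$. Hence $\xi$ is normal to the supporting hyperplanes at both endpoints.

Choose a real $b\ne0$ with $\xi\cdot b=0$, and a number $\delta$ with $0<\delta<\frac12\sum_j\theta_jb_j^2/z_j^2$. At a smooth boundary point, every direction pointing strictly into the supporting half-space enters $\Omega$. So, for some small $\tau>0$, the four points $c\pm(2-\tau)z\pm\tau\delta^{-1/2}b$ lie in $\Omega$. By convexity,
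$$
c+sz+s'b\in\Omega\qquad\text{whenever}\qquad\sqrt\delta\,|s'|\le\min(2-|s|,\tau).
$$
Take $s=2(1-\delta\eps^2)\cos t$ and $s'=-2\eps\sin t$. For small $\eps>0$ and all $t$, we have $\sqrt\delta\,|s'|\le\tau$ and
$$
2-|s|\ge\delta\eps^2+\sin^2t\ge\sqrt\delta\,|s'| .
$$
Therefore $z'=(1-\delta\eps^2)z+i\eps b$ belongs to $Z$. But
$$
\log|z'|^\theta-\log|z|^\theta=\eps^2\Big(\frac12\sum_j\theta_j\frac{b_j^2}{z_j^2}-\delta\Big)+O(\eps^4)>0
$$
for small $\eps$, contradicting extremality.
\end{proof}

\begin{cor}\label{CorGen}
Let $\Omega$ be a smooth semialgebraic convex body. Almost every $A\in GL_d(\R)$ has both of the following properties.
\begin{enumerate}
\item[(a)] For every $k\in\N^d$, one has $E(jk,A\Omega)=(2+o(1))\,M(k,A\Omega)^j$ as $j\to\infty$.
\item[(b)] For every $\eps>0$, the proportion of $k\in\N^d$ with $|k|=n$ that satisfy
$$
2M(k,A\Omega)\le E(k,A\Omega)\le(2+\eps)M(k,A\Omega)
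$$
tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), apply Theorem \ref{ThmGen} to the countably many rational directions.

For (b), consider the pairs $(A,\theta)$ for which $E/M\to2$ along every sequence $k\dir\theta$. They form a Borel set, since $E(k,A\Omega)$ and $M(k,A\Omega)$ are continuous in $A$. By Theorem \ref{ThmGen} and Fubini's theorem, for almost every $A$ the corresponding directions have full measure in $\Theta$. Each of these directions has an open neighborhood such that the inequality in (b) holds when $k/n$ lies in it and $n$ is large. Finitely many of these neighborhoods cover all but an arbitrarily small measure of $\Theta$, and the points $k/n$ equidistribute in $\Theta$.
\end{proof}

\subsection{The cross-polytope}

The standard position of the cross-polytope is not generic, and it can have many extremal ellipses. All of them can be found explicitly.

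\begin{thm}\label{ThmCross}
Let $C=\{x\in\R^d:\sum_j|x_j|\le1\}$. For $k\in\N^d$, let $\Lambda>0$ solve $\sum_j\arctan(k_j/\Lambda)=\pi/2$. Then
$$
M(k,C)=2^{-n}\prod_{j=1}^d\Big(\frac{k_j}{\sqrt{k_j^2+\Lambda^2}}\Big)^{k_j}.
$$
Every direction is regular for $C$. Consequently, for every $\eps>0$,
$$
E(k,C)=(2+o(1))\,M(k,C)\qquad\text{as }n\to\infty,\text{ uniformly for }\min_jk_j\ge\eps n .
$$
\end{thm}

\begin{proof}
\emph{Step 1: the extremal vectors.} Averaging $\gamma(\zeta)$ with $-\gamma(-\zeta)$ shows that inscribed ellipses may be centered at $0$. Hence $z\in Z$ if and only if $|\pm z_1\pm\dots\pm z_d|\le\frac12$ for all choices of signs. Equivalently, the polygon $\mathcal P=\sum_j[-z_j,z_j]\subset\C$ lies in the disk of radius $\frac12$ centered at $0$.

Let $z\in Z$ have nonzero coordinates, and write $2|z_j|=\sin\alpha_j$ with $0<\alpha_j\le\pi/2$. After changing signs and permuting coordinates, we may assume that $0\le\arg z_1\le\dots\le\arg z_d<\pi$. The points
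$$
v_j=z_1+\dots+z_j-z_{j+1}-\dots-z_d,\qquad j=0,\dots,d,
$$
followed by their negatives, then run around the boundary of $\mathcal P$, with $v_0=-v_d$. They divide this boundary into $2d$ edges, with edge vectors $\pm2z_j$.

Push the points of an open edge along its outer normal until they reach the circle of radius $\frac12$. By convexity, the $2d$ arcs so obtained are disjoint. The arc coming from an edge $\pm2z_j$ has a chord of length at least $2|z_j|$, so it subtends an angle of at least $2\alpha_j$. Therefore
\begin{equation}\label{Ang}
\alpha_1+\dots+\alpha_d\le\pi/2 .
\end{equation}
If equality holds, each chord is parallel to its edge, which gives $|v_{j-1}|=|v_j|$ for all $j$. The common modulus is $\frac12$, since otherwise a dilate of $z$ would lie in $Z$ and violate \eqref{Ang}. Thus, for some real $\tau_0$,
\begin{equation}\label{Zj}
\tau_j=\tau_0+2(\alpha_1+\dots+\alpha_j),\qquad v_j=\tfrac12e^{i\tau_j},\qquad z_j=\tfrac i2\,e^{i(\tau_j-\alpha_j)}\sin\alpha_j .
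\end{equation}
Conversely, any positive $\alpha_j$ with sum $\pi/2$ define through \eqref{Zj} a polygon inscribed in the circle, and hence a vector of $Z$.

The function $\sum_j\theta_j\log\sin\alpha_j$ is strictly concave and increasing in each variable. Under \eqref{Ang} it has a unique maximizer, characterized by equality in \eqref{Ang} and by $\theta_j\cot\alpha_j=\lambda$ for all $j$. This gives the formula for $M(k,C)$, with $\Lambda=n\lambda$. It also shows that a $\theta$-extremal vector is determined, up to a factor in $\T$, by a choice of signs and of a permutation. So Definition \ref{DefReg}(i) holds.

\emph{Step 2: the certificates.} By symmetry, it suffices to treat an extremal vector of the form \eqref{Zj}. For $p=\vt+i\beta\in\Pi$ near $\theta$, define $\lambda$ and the $\alpha_j$ by
\begin{equation}\label{Al}
\vt_j\cot\alpha_j=\lambda-\sum_{l<j}(\beta_l+\beta_{l+1}),\qquad\sum_j\alpha_j=\frac\pi2 .
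\end{equation}
They are smooth in $p$, because the first equations make each $\alpha_j$ a function of $\lambda$ with negative derivative. Define $z(p)\in Z$ by \eqref{Zj}, with $\tau_0$ fixed, and put $\xi_j=p_j/z_j$. Then
$$
\xi_je^{i\tau_j}=2p_j(1-i\cot\alpha_j),\qquad\xi_je^{i\tau_{j-1}}=-2p_j(1+i\cot\alpha_j).
$$
With the conventions $\xi_{d+1}=-\xi_1$, $p_{d+1}=p_1$, and $\alpha_{d+1}=\alpha_1$, set
$$
t_j=\tfrac14(\xi_j-\xi_{j+1})e^{i\tau_j}=\tfrac12\big[p_j(1-i\cot\alpha_j)+p_{j+1}(1+i\cot\alpha_{j+1})\big],\qquad j=1,\dots,d .
$$
These numbers sum to $\sum_jp_j=1$. They are real for $j<d$ by \eqref{Al}, and hence also for $j=d$. At $p=\theta$ they equal $(\theta_j+\theta_{j+1})/2$, so they are positive near $\theta$.

Let $f_j(x)=x_1+\dots+x_j-x_{j+1}-\dots-x_d$, so that $|f_j|\le1$ on $C$. The $2d$ pairs
$$
\Big(\pm e^{-i\tau_j},\ \tfrac12t_j(1\mp f_j)\Big),\qquad j=1,\dots,d,
$$
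form a certificate depending smoothly on $p$. Its functional is
$$
2\sum_jt_je^{-i\tau_j}\nabla f_j=\frac12\sum_j(\xi_j-\xi_{j+1})\nabla f_j ,
$$
whose $l$th coordinate telescopes to $\frac12[(\xi_l+\xi_1)-(\xi_1-\xi_l)]=\xi_l$. So Definition \ref{DefReg}(ii) holds.

The asymptotic formula follows from Theorem \ref{ThmMain} and the compactness of $\{\theta\in\Theta:\min_j\theta_j\ge\eps\}$.
\end{proof}

For $d=3$, one finds $\Lambda^2=k_1k_2+k_1k_3+k_2k_3$. Then $k_1^2+\Lambda^2=(k_1+k_2)(k_1+k_3)$, and similarly for the other indices, which gives \eqref{C3}. Table \ref{Tab} compares this formula with the values computed in \cite{D}. These degrees are too small to display the convergence, but the formula is already within a factor $3/2$ of each value.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$k$ & $(1,1,1)$ & $(2,1,1)$ & $(3,1,1)$ & $(2,2,1)$ & $(4,1,1)$ & $(3,2,1)$ & $(2,2,2)$\\
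\hline
$10^3\,E(k,C)$ & $37.03$ & $12.73$ & $4.764$ & $3.398$ & $1.853^*$ & $1.087$ & $0.661^*$\\
$10^3\cdot2M(k,C)$ & $31.25$ & $9.259$ & $3.296$ & $2.315$ & $1.280$ & $0.726$ & $0.488$\\
ratio & $1.185$ & $1.375$ & $1.445$ & $1.468$ & $1.448$ & $1.497$ & $1.354$\\
\hline
\end{tabular}
\caption{The cross-polytope for $d=3$. The values of $E(k,C)$ come from \cite[Table 2]{D}, where the starred ones are not numerically certified.}
\label{Tab}
\end{table}

\subsection{Signatures and Chebyshev polynomials}

Optimal measures and Chebyshev polynomials need not be unique. The next result applies to every choice of them.

\begin{thm}\label{ThmSig}
Let $\theta$ be regular for $\Omega$ and let $k\dir\theta$.
\begin{enumerate}
\item[(a)] If $\mu_k$ is an optimal measure for $m_k$, then every weak$^*$ limit point of $|\mu_k|$ is a convex combination of the measures $\rho_\gamma$ of the $\theta$-extremal ellipses.
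\item[(b)] Let $P_k$ be a Chebyshev polynomial, and let $\gamma_k$ be a $k/n$-extremal ellipse whose leading vector satisfies $z^k>0$. Then
$$
\int_0^{2\pi}\Big|\frac{P_k(\gamma_k(e^{it}))}{E(k,\Omega)}-\cos nt\Big|^2dt\longrightarrow0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\rho$ be a limit point, let $f$ be a real continuous function on $\Omega$, and take $w=e^{\eps f}$ with $\eps>0$. Integrating a weighted Chebyshev polynomial against $\mu_k$ gives
$$
E(k,\Omega)\le E_w(k,\Omega)\int w^{-1}\,d|\mu_k| .
$$
By Theorem \ref{ThmMain}, it follows that
$$
1\le\exp\Big(\eps\max_\gamma\int f\,d\rho_\gamma\Big)\int e^{-\eps f}\,d\rho .
$$
Letting $\eps\downarrow0$, we obtain $\int f\,d\rho\le\max_\gamma\int f\,d\rho_\gamma$. There are finitely many measures $\rho_\gamma$, by Lemma \ref{LemLoc}(d). Since $f$ is arbitrary, the separation theorem places $\rho$ in their convex hull.

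(b) Put $\varrho=2M(k,\Omega)/E(k,\Omega)$, which tends to $1$. We can write
$$
P_k(\gamma_k(e^{it}))/E(k,\Omega)=\varrho\cos nt+S(t),
$$
where $S$ is a trigonometric polynomial of degree less than $n$. The left-hand side is bounded by $1$. Average its square over the $2n$ points $t=\pi l/n$. The cross term has average zero, and the average of $S^2$ equals its mean over the circle. Hence $\frac1{2\pi}\int_0^{2\pi}S^2\,dt\le1-\varrho^2\to0$.
\end{proof}

In case (ii) of Theorem \ref{ThmGen}, part (a) says that $|\mu_k|$ converges to the single measure $\rho_\gamma$. This is the analog of the arcsine law for alternation points.

For the cross-polytope, an extremal ellipse is centered at $0$, so it meets each facet in at most one point. Thus $\rho_\gamma(\partial C)=0$, and since $\partial C$ is closed,
$$
|\mu_k|(\partial C)\longrightarrow0\qquad\text{as }k\dir\theta,\text{ for every }\theta\in\Theta .
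$$
So the boundary phenomenon observed in \cite{D} on the ball and the simplex does not extend to the cross-polytope. For the same reason, it fails in generic coordinates for every smooth semialgebraic convex body whose boundary contains no arc of an ellipse.

\section{Conclusion}\label{SecConc}

In a regular direction, the high-degree Chebyshev problem reduces to the finite-dimensional problem \eqref{M}. Its value gives the error of best approximation up to a factor $1+o(1)$, and its solutions carry the limiting signatures. The extremal ellipses are therefore natural places to seed a numerical search for signatures at degrees beyond the reach of the Moment-SOS hierarchy.

Several cases are not covered. Theorem \ref{ThmGen} gives no conclusion when a nonsmooth body has an extremal segment, and it uses semialgebraicity to obtain smooth certificates. Theorem \ref{ThmCross} excludes exponents of very different sizes. The proof provides no rate of convergence, and it does not decide the conjecture of \cite{D} on the euclidean ball. Finally, the lower bound $2M$ and the value $2^dM$ on the hypercube suggest a question: does $E(k,\Omega)\le2^dM(k,\Omega)$ hold for every convex body that is symmetric in each coordinate hyperplane?

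\end{document}
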